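# Fisher Zeros in the Resource Theory of Asymmetry: The One-Shot Coherence Cost of Finite-Dimensional States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under energy conservation, preparing a superposition of energy levels requires a source of coherence such as a laser pulse. The max-quantum Fisher information (max-QFI) of Yamaguchi and Tajima is four times the mean photon number that the pulse needs. It was introduced to study long sequences of states. We ask how it behaves for a single state as the allowed error tends to zero, and we answer this for every fixed state, pure or mixed, of a finite-dimensional system with integer energy levels. The answer is governed by the Fisher zeros of the state, the complex times at which its support evolves into an orthogonal subspace. The max-QFI is finite if and only if there is no such zero. Otherwise the optimal error with $\lambda$ photons is $\lambda^{\gamma}e^{-E\lambda}$ up to constant factors, where $E$ and $\gamma$ are explicit functions of the zeros. This determines the smooth max-QFI at small error up to an additive constant. In particular, state preparation can be exponentially more accurate than gate implementation, and any fixed number of copies has the same leading cost as one.

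---

***Introduction.***— Energy-conserving dynamics cannot create a superposition of different energies from stationary states. The resource theory of asymmetry (RTA) describes how such coherence can be transferred between systems [1,2]. For many independent copies, conversion rates are now known. They are given by the quantum Fisher information (QFI) for pure inputs [3], and by quantum geometric tensors for general finite-dimensional states and compact Lie groups [4,5].

To go beyond independent copies, Yamaguchi and Tajima [6] introduced the max-QFI, which measures the weakest coherent state of light from which a given state can be prepared. They proved that the asymptotic rate of its smoothed version is the coherence cost of an arbitrary sequence of states, and they later bounded this rate by smooth skew informations [7]. These results leave open what happens for one fixed state. Can it be prepared exactly? If not, how many photons does each further digit of accuracy cost?

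Results on neighboring tasks suggest a power law. With $\lambda$ photons, a gate that does not conserve energy has infidelity at least of order $1/\lambda$ [8,9]. Distilling one pure state from $N$ noisy qubits or noisy coherent states has optimal infidelity of order $1/N$ [10–12]. The error bounds for the general protocols of Refs. [4,5] are also polynomial. Preparation with vanishing error from a large pure reference was studied in Refs. [13,14], and full-rank targets are known to be exactly attainable from a suitable reference [15]. To our knowledge, neither the optimal error nor a general criterion for exact preparation from a coherent state has been obtained.

In this Letter, we give the criterion and find the optimal error up to constant factors, for all states of finite-dimensional systems with integer energies. Both depend only on the zeros of a matrix-valued Loschmidt amplitude. For pure states these are the Fisher zeros (after M. E. Fisher) familiar from dynamical phase transitions [16].

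It is known that zeros obstruct *exact* conversion to a *pure* state. This follows from the characteristic-function criterion of Marvian and Spekkens [2], or here from Raikov's theorem that every factor of a Poisson distribution is a shifted Poisson distribution [17]. We show that the zeros are the only obstruction, also for mixed states, and we compute the error that each one forces.

***Resource theory of asymmetry.***— The target system is finite-dimensional, and its Hamiltonian $H=\sum_j j\,\Pi_j$ has integer eigenvalues. The source is an oscillator with Hamiltonian $\sum_{n\ge0}n|n\rangle\langle n|$ in the coherent state
$$|\chi_\lambda\rangle=\sum_{n\ge0}\sqrt{\mathrm P_\lambda(n)}\,|n\rangle,\qquad \mathrm P_\lambda(n)=e^{-\lambda}\lambda^n/n!.$$
We write $P=\mathrm P_\lambda$ and set $P(n)=0$ for $n<0$.

The free operations are the covariant channels, those that commute with time evolution. Let $\mathcal R_\lambda$ be the set of target states that they produce from $\chi_\lambda$. This set is convex. It increases with $\lambda$, because a beam splitter converts $\chi_{\lambda+\mu}$ covariantly into $\chi_\lambda\otimes\chi_\mu$.

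In Ref. [6], the max-QFI of a pure state is the infimum of $4\lambda$ such that its energy distribution is a convolution factor of $\mathrm P_\lambda$. For a mixed state one minimizes over purifications. The one-shot conversion theorem and the purification lemma of Ref. [6] give the equivalent form that we use:
$$\mathcal F_{\max}(\rho)=\inf\{4\lambda\mid\rho\in\mathcal R_\lambda\}.$$
With $D$ the trace distance, the smooth max-QFI and the optimal error are
$$\mathcal F^\epsilon_{\max}(\rho)=\inf_{D(\sigma,\rho)\le\epsilon}\mathcal F_{\max}(\sigma),\qquad \epsilon_\lambda(\rho)=\inf_{\sigma\in\mathcal R_\lambda}D(\sigma,\rho).$$
Embedding the target in a larger system changes neither quantity, since one can project back covariantly and output a stationary state if the projection fails.

We write $X\lesssim Y$ if $X\le CY$ for all sufficiently large $\lambda$, and $X\asymp Y$ if also $Y\lesssim X$. Constants may depend on $\rho$ and $H$. We identify a Laurent polynomial with its coefficient sequence, and $*$ denotes convolution.

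***Main results.***— Let $Q$ be the projector onto the support $S$ of $\rho$, and put
$$G(z)=Q\,z^H Q.$$
We call $z\ne0$ a *Fisher zero* of $\rho$ if the whole operator $G(z)$ vanishes. Its multiplicity $m_z$ is the order of vanishing. With $z=e^{-it}$, this says that evolution for the complex time $t$ maps $S$ into $S^\perp$. The set $Z$ of Fisher zeros is finite, is closed under conjugation, and avoids the positive real axis. For a pure state, it consists of the nonzero roots of the generating function of the energy distribution.

For $z\in Z$, define
$$E(z)=\min_{1<\alpha\le2}\frac{|z|^\alpha-1-\alpha(\operatorname{Re}z-1)}{\alpha-1}.\tag{1}$$
The minimum is positive and is attained at a unique point $\alpha_z$ (Sec. S1). The value at $\alpha=2$ is $|z-1|^2$. We also define
$$\gamma_z=\begin{cases}m_z-1&(\alpha_z=2),\\[4pt]\dfrac{\alpha_z(m_z-1)+1/2}{\alpha_z-1}&(\alpha_z<2).\end{cases}\tag{2}$$
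Let $E(\rho)=\min_{z\in Z}E(z)$, and let $\gamma(\rho)$ be the largest $\gamma_z$ among the minimizing zeros. If $Z$ is empty, we set $E(\rho)=\infty$.

**Theorem 1.** *Let $\rho$ be a state of a finite-dimensional system with integer energies, and suppose that it has a Fisher zero. Then, as $\lambda\to\infty$,*
$$\epsilon_\lambda(\rho)\asymp\lambda^{\gamma(\rho)}e^{-\lambda E(\rho)}.\tag{3}$$
*Consequently, as $\epsilon\to0$,*
$$\mathcal F^\epsilon_{\max}(\rho)=\frac4{E(\rho)}\Big[\ln\frac1\epsilon+\gamma(\rho)\ln\ln\frac1\epsilon\Big]+O(1).\tag{4}$$

The remaining states are covered by a mixed-state counterpart of Raikov's theorem.

**Theorem 2.** *A state of a finite-dimensional system with integer energies has finite max-QFI if and only if it has no Fisher zero.*

A zero on the unit circle has a familiar meaning. In that case $\rho$ becomes orthogonal to itself at a real time. The Helstrom bound [18] for the two corresponding coherent states then gives $\epsilon_\lambda\ge\frac14e^{-\lambda|z-1|^2}$. Theorem 1 extends this bound to complex times, strengthens it where necessary, and shows that the strongest of the resulting bounds is attained.

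***Consequences for state preparation.***— The following statements are derived in Sec. S7.

**Corollary 3.** *For finite-dimensional systems with integer energies:*

1. *$\mathcal F_{\max}(\rho)<\infty$ if the rank of $\rho$ exceeds half the dimension. The same holds for almost every support of any given dimension at least two.*
2. *$1/E$ does not increase under covariant channels, and $E(\rho\otimes\sigma)=\min\{E(\rho),E(\sigma)\}$.*
3. *If the highest and lowest energies occupied by $\rho$ differ by $d\ge3$, then $E(\rho)\ge\sin^2(\pi/d)$. Equality holds for the pure state proportional to $\cos^{d/2}(\pi/d)|0\rangle+|d\rangle$.*

Thus the leading cost of a product is the larger of the two costs, whereas the QFI is additive. For a fixed number $N$ of coherence bits $|\phi_{\rm coh}\rangle=(|0\rangle+|1\rangle)/\sqrt2$, Eq. (4) reads
$$\mathcal F_{\max}^\epsilon(\phi_{\rm coh}^{\otimes N})=\ln\frac1\epsilon+(N-1)\ln\ln\frac1\epsilon+O(1).$$

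Both cases of Eq. (2) occur for the qubit $\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$ with $0<p<1$. Put $r=(1-p)/p$, and let $t_*=3.591\ldots$ solve $t_*\ln t_*=t_*+1$. Then
$$(E,\gamma)=\begin{cases}\big(1/p^2,\ 0\big)&(r\le t_*),\\[4pt]\Big(1+r+t_*r\ln r,\ \dfrac{\ln r}{2\ln t_*}\Big)&(r>t_*).\end{cases}\tag{5}$$
For example, the states with $p=1/4$ and $p=3/4$ have the same QFI, but at high accuracy the second needs nine times as many photons.

***Proof of Theorems 1 and 2.***— Shift $H$ so that the lowest energy occupied by $\rho$ is $0$, and call the highest one $d$. Then $G(\zeta)=\sum_{j=0}^dG_j\zeta^j$, where $G_j=Q\Pi_jQ\ge0$ and $G_0,G_d\ne0$. Define
$$g(\zeta)=\prod_{z\in Z}\Big(\frac{\zeta-z}{1-z}\Big)^{m_z},\qquad\Lambda_z=\lambda^{\gamma_z}e^{-\lambda E(z)},\qquad\Lambda=\sum_{z\in Z}\Lambda_z.$$
The polynomial $g$ is real and is positive on $[0,\infty)$. If $Z$ is empty, then $g=1$ and $\Lambda=0$.

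For a family $\tau=\{\tau_k\}_{k\in\mathbb Z}$ of Hermitian operators on $S$, put
$$q_\tau(n)=\sum_j\operatorname{Tr}[G_j\tau_{n-j}].$$
We call $\tau$ *admissible* if every $\tau_k\ge0$, and then set
$$h^2(\tau)=\sum_{n\in\mathbb Z}\big(\sqrt{P(n)}-\sqrt{q_\tau(n)}\big)^2.$$
One should think of $\tau_k$ as the unnormalized output when the environment receives energy $k$.

We use five lemmas, proved in the Supplemental Material. The first translates between channels and admissible families, and the second is the lower bound.

**Lemma 4.** *(a) For each $\sigma\in\mathcal R_\lambda$ there is an admissible $\tau$ with $h^2(\tau)\le\operatorname{Tr}[(1-Q)\sigma]$.*

*(b) If $\tau$ is admissible and $h^2(\tau)\le\epsilon\le1$, then some $\sigma\in\mathcal R_\lambda$ satisfies $\operatorname{Tr}[(1-Q)\sigma]\le\epsilon$ and $\|\sigma-\sum_k\tau_k\|_1\le3\sqrt\epsilon$.*

**Lemma 5.** *For each $z\in Z$, we have $h^2(\tau)\gtrsim\Lambda_z$, uniformly over admissible $\tau$.*

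The next two lemmas construct a family that meets this bound.

**Lemma 6.** *Fix $\eta\in(0,1)$. For large $\lambda$ there is a real sequence $w$, vanishing for $k<0$, such that*
$$\Big|\frac{w(k)\,g(k/\lambda)}{P(k)}-1\Big|\le\eta\qquad(k\ge0)\tag{6}$$
*and $\sum_{n\ge0}[(g*w)(n)-P(n)]^2/P(n)\le C_\eta\Lambda$.*

**Lemma 7.** *Let $\rho'$ be a state with support $S$. There is a constant $C$, independent of $\eta$, with the following property. For large $\lambda$ and every real sequence $w$ on $k\ge0$ satisfying Eq. (6), there is a family $\tau$ with $q_\tau=g*w$ and*
$$\|\tau_k-v(k)\rho'\|_1\le C(\eta+1/\lambda)\,v(k)\qquad(k\in\mathbb Z),$$
*where $v(k)\ge0$ and $\sum_kv(k)\to1$ as $\lambda\to\infty$.*

Leakage $\epsilon$ out of $S$ generally allows a trace distance of order $\sqrt\epsilon$. One more photon removes the square root.

**Lemma 8.** *Suppose that $\sigma\in\mathcal R_\lambda$, $\operatorname{Tr}[(1-Q)\sigma]\le\epsilon\le1$, and $Q\sigma Q\ge cQ$ with $c>0$. Then some $\sigma'\in\mathcal R_{\lambda+1}$ satisfies $\|\sigma'-Q\sigma Q\|_1\le C\epsilon$, where $C$ depends only on $c$ and $H$.*

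We first prove the lower bound. Since $\operatorname{Tr}[(1-Q)\sigma]\le D(\sigma,\rho)$, Lemmas 4(a) and 5 give $\epsilon_\lambda(\rho)\gtrsim\Lambda$. In particular, $\mathcal F_{\max}(\rho)=\infty$ if $Z$ is nonempty.

For the upper bound, consider the affine space of unit-trace Hermitian operators on $S$. Choose a simplex in this space with $\rho$ in its interior, whose vertices $\rho_i$ are states with support $S$. If $\rho$ is pure, the simplex is a point. The state $\rho$ stays in the convex hull when the vertices are moved slightly within this space.

Fix a small $\eta$, take $w$ from Lemma 6, and apply Lemma 7 to each $\rho_i$. Since $\rho_i$ is positive definite on $S$, the resulting families are admissible for large $\lambda$. The inequality $(\sqrt P-\sqrt q)^2\le(P-q)^2/P$ shows that they have $h^2\lesssim\Lambda$. Lemma 4(b) now gives $\sigma_i\in\mathcal R_\lambda$ with
$$\operatorname{Tr}[(1-Q)\sigma_i]\lesssim\Lambda,\qquad\|\sigma_i-\rho_i\|_1\le C\eta+o(1).$$

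If $\eta$ was chosen small enough, then $Q\sigma_iQ\ge cQ$ for a fixed $c>0$, and $\rho$ is a convex combination of the states $\rho_i'=Q\sigma_iQ/\operatorname{Tr}[Q\sigma_i]$. If $Z$ is empty, then $\rho_i'=\sigma_i$ and hence $\rho\in\mathcal R_\lambda$. This proves Theorem 2.

Otherwise, Lemma 8 gives states in $\mathcal R_{\lambda+1}$ within $O(\Lambda)$ of the $\rho_i'$. By convexity, $\epsilon_{\lambda+1}(\rho)\lesssim\Lambda$. We have $\Lambda\asymp\lambda^{\gamma(\rho)}e^{-\lambda E(\rho)}$, and this changes by a bounded factor when $\lambda$ increases by one. Equation (3) follows.

Finally, $\epsilon_\lambda(\rho)<\epsilon$ implies $\mathcal F^\epsilon_{\max}(\rho)\le4\lambda$, and $\epsilon_\lambda(\rho)>\epsilon$ implies $\mathcal F^\epsilon_{\max}(\rho)\ge4\lambda$. Inverting Eq. (3) therefore gives Eq. (4). ∎

***Conclusion and Discussions.***— For finite-dimensional systems with integer energies, we have decided when the max-QFI is finite. When it is infinite, we have found the divergence of the smooth max-QFI up to an additive constant. The one-shot quantity of Ref. [6] thus has two different limits. For many copies of a pure state it sees the QFI, which is determined by $G$ near $z=1$. For one state at high accuracy it sees the zeros of $G$.

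Our constants depend on the target, so Theorem 1 does not give the error exponent when the number of copies grows with $\lambda$. That problem remains open, as does the extension to non-Abelian groups. We have also allowed arbitrary covariant channels. It would be useful to know which atom–field interactions reach the exponent in Eq. (1).

---

# Supplemental Material

We first collect elementary estimates. We then prove Lemmas 4–8 and derive the consequences stated in the main text.

## S1. The exponent and the Poisson distribution

Fix $z\in Z$ and put $r=|z|$. The numerator in Eq. (1) is at least $\alpha(r-\operatorname{Re}z)>0$, because $r^\alpha-1\ge\alpha(r-1)$. The derivative of the quotient with respect to $\alpha$ is $-\Delta(\alpha)/(\alpha-1)^2$, where
$$\Delta(\alpha)=r^\alpha-(\alpha-1)r^\alpha\ln r-\operatorname{Re}z.$$
Here $\Delta(1)>0$ and $\Delta'(\alpha)=-(\alpha-1)r^\alpha\ln^2r$. The minimizer is therefore unique, and one of two cases holds:

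- $\alpha_z=2$ and $\Delta(2)\ge0$, with strict inequality if $r=1$.
- $\alpha_z<2$, $\Delta(\alpha_z)=0$, and $r\ne1$.

Whenever a zero is fixed, we abbreviate
$$m=m_z,\qquad\alpha=\alpha_z,\qquad x=r^\alpha,\qquad A=\lambda^{m-1}e^{\lambda(\operatorname{Re}z-1)}.$$
Equations (1) and (2) then say that
$$\Lambda_z=A^2\lambda^{1-m}e^{-\lambda(x-1)}\quad(\alpha=2),\qquad\Lambda_z^{\alpha-1}=A^\alpha\lambda^{1/2}e^{-\lambda(x-1)}\quad(\alpha<2).\tag{S1}$$
For $\alpha<2$, substituting $\Delta(\alpha)=0$ into Eq. (1) gives
$$E(z)=I(x),\qquad I(y):=y\ln y-y+1.\tag{S2}$$

For fixed $y>0$ we have $P(n)y^n=e^{\lambda(y-1)}\mathrm P_{\lambda y}(n)$. This sequence is log-concave on $n\ge0$, since its consecutive ratios are $\lambda y/(n+1)$. Stirling's formula gives
$$P(n)y^n\lesssim\lambda^{-1/2}e^{\lambda(y-1)}\ \text{ for all }n,\qquad\text{with }\asymp\text{ if }n=y\lambda+O(\sqrt\lambda).\tag{S3}$$
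It also gives $P(n)=e^{-\lambda I(n/\lambda)+O(\ln\lambda)}$ for $0\le n=O(\lambda)$.

## S2. Proof of Lemma 4

For a vector $\Phi$ of the target and an environment, let $\Phi_n$ denote its component of total energy $n$.

(a) A covariant channel has Kraus operators $K_{k,u}$ that lower the energy by exactly $k\in\mathbb Z$ [1]. Put $\Psi=\sum_{k,u}K_{k,u}|\chi_\lambda\rangle\otimes|k,u\rangle$, where $|k,u\rangle$ has energy $k$. Then $\Psi$ purifies $\sigma$, and $\|\Psi_n\|^2=P(n)$.

Set $\Phi=(Q\otimes1)\Psi$ and $\tau_k=\sum_uQK_{k,u}\chi_\lambda K_{k,u}^\dagger Q$. Then $\|\Phi_n\|^2=q_\tau(n)$, so
$$h^2(\tau)=\sum_n(\|\Psi_n\|-\|\Phi_n\|)^2\le\|\Psi-\Phi\|^2=\operatorname{Tr}[(1-Q)\sigma].$$

(b) Let $|\phi_k\rangle$ purify $\tau_k$ using a register with zero Hamiltonian. Put $\Phi=\sum_{k\in\mathbb Z}|\phi_k\rangle|k\rangle$, where $|k\rangle$ has energy $k$. Then $\|\Phi_n\|^2=q_\tau(n)$ and $\|\Phi\|\le1+\sqrt\epsilon$.

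Define an energy-conserving isometry by $V|n\rangle=\Phi_n/\|\Phi_n\|$ for $n\geq 0$, using any unit vector of total energy $n$ if $\Phi_n=0$. The vector $\Psi=V|\chi_\lambda\rangle$ satisfies $\|\Psi-\Phi\|^2=h^2(\tau)\le\epsilon$, and its reduced state $\sigma$ lies in $\mathcal R_\lambda$. The first claim follows from $((1-Q)\otimes1)\Phi=0$. The second follows from
$$\big\||\Psi\rangle\langle\Psi|-|\Phi\rangle\langle\Phi|\big\|_1\le\|\Psi-\Phi\|\,(\|\Psi\|+\|\Phi\|)\le3\sqrt\epsilon.\qquad∎$$

## S3. Proof of Lemma 5

Fix $c\in(0,1]$ and suppose that $h^2(\tau)\le\epsilon:=c\Lambda_z$. We will show that $\epsilon\gtrsim\Lambda_z$, with a constant independent of $c$ and $\tau$. Only the threshold on $\lambda$ may depend on $c$. For sufficiently small $c$ this is a contradiction, which proves the lemma.

*Truncation.* The set $W=\{n\mid P(n)\ge\epsilon\}$ is an interval $[a,b]$ of integers. Since $E(z)>0$, it contains all $n$ with $|n/\lambda-1|\le\delta$, for some $\delta>0$ depending only on $E(z)$. The tails of $P$ outside $W$ therefore decay geometrically, and
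$$\sum_{n\notin W}P(n)\lesssim\epsilon.\tag{S4}$$

Discard every $\tau_k$ for which $[k,k+d]$ misses $W$, and let $q$ be the sequence that the remaining family defines in place of $q_\tau$. Then $0\le q\le q_\tau$, with $q=q_\tau$ on $W$ and $q=0$ outside $[a-d,b+d]$. Its generating function is a finite sum of terms $\zeta^k\operatorname{Tr}[\tau_kG(\zeta)]$, so it vanishes to order at least $m$ at $z$.

*Evaluation at the zero.* Let $n_0=x\lambda+o(\lambda)$, to be specified below. Apply $(\zeta\partial_\zeta-n_0)^{m-1}$ to $\sum_n[P(n)-q(n)]\zeta^n$ and set $\zeta=z$. Only the term $\sum_nP(n)\zeta^n=e^{\lambda(\zeta-1)}$ contributes, so
$$\sum_n[P(n)-q(n)](n-n_0)^{m-1}z^n=\lambda^{m-1}\big[(z-x)^{m-1}+o(1)\big]e^{\lambda(z-1)}.$$
Since $z\ne x$, we obtain
$$A\lesssim\sum_n|P(n)-q(n)|\,\omega(n),\qquad\omega(n):=(1+|n-n_0|)^{m-1}r^n.$$

Put $\beta=|\sqrt P-\sqrt{q_\tau}|$, so that $\sum_n\beta(n)^2\le\epsilon$. On $W$ we have $\beta\le\sqrt P$, and hence $|P-q|\le3\beta\sqrt P$. Outside $W$ we use $|P-q|\le P+q$. There $q\le4\epsilon$, and $q$ is nonzero only within distance $d$ of an endpoint $n'\in\{a,b\}$. Each of these at most $2d$ values of $q$ contributes $O(\epsilon\,\omega(n'))$, which is $O(\sqrt{\epsilon P(n')}\,\omega(n'))$. The Cauchy–Schwarz inequality now gives
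$$A\lesssim\sqrt\epsilon\,\Big(\sum_{n\in W}P(n)\omega(n)^2\Big)^{1/2}+\sum_{n\notin W}P(n)\omega(n).\tag{S5}$$

*The case $\alpha=2$.* Take $n_0=x\lambda$. Applying Cauchy–Schwarz and Eq. (S4) to the last sum in Eq. (S5), we find
$$A^2\lesssim\epsilon\sum_nP(n)\omega(n)^2=\epsilon\,e^{\lambda(x-1)}\sum_n\mathrm P_{\lambda x}(n)(1+|n-\lambda x|)^{2m-2}\lesssim\epsilon\,\lambda^{m-1}e^{\lambda(x-1)}.$$
The last step uses that the central moment of order $2l$ of $\mathrm P_\mu$ is $O(\mu^l)$. By Eq. (S1), $\epsilon\gtrsim\Lambda_z$.

*The case $\alpha<2$.* Take $n_0=b$ if $r>1$, and $n_0=a$ if $r<1$. The function $I$ is strictly monotone on each side of $1$, so Eq. (S2) implies $n_0=x\lambda+o(\lambda)$. The consecutive ratios of $P$ near $n_0$ tend to $1/x$, and hence $P(n_0)\asymp\epsilon$. We bound the sums in Eq. (S5) in three regions.

- The consecutive ratio of $P(n)r^{2n}$ at $n_0$ tends to $r^{2-\alpha}$. By log-concavity, this sequence decays geometrically as $n$ moves from $n_0$ into $W$.
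- The consecutive ratio of $P(n)r^n$ at $n_0$ tends to $r^{1-\alpha}$. This sequence decays geometrically as $n$ moves from $n_0$ away from $W$.
- In the opposite tail, $P(n)r^n\le\epsilon\,r^{n_0}e^{-|\ln r|\,|n-n_0|}$.

Equation (S5) therefore gives $A\lesssim\epsilon\,r^{n_0}$. On the other hand, Eq. (S3) gives
$$\epsilon\,r^{\alpha n_0}\le P(n_0)x^{n_0}\lesssim\lambda^{-1/2}e^{\lambda(x-1)}.$$
Together these imply $A^\alpha\lesssim\epsilon^{\alpha-1}\lambda^{-1/2}e^{\lambda(x-1)}$. By Eq. (S1), $\epsilon\gtrsim\Lambda_z$. ∎

## S4. Proof of Lemma 6

If $Z$ is empty, take $w=P$. Otherwise, for $z\in Z\cup\{0\}$ and $k\in\mathbb Z$, define
$$R_z(k)=\operatorname*{Res}_{\zeta=z}\frac{e^{\lambda(\zeta-1)}}{g(\zeta)\,\zeta^{k+1}}.$$
Convolution with $g$ cancels the factor $g$ in the denominator. Thus $g*R_0=P$, and $g*R_z=0$ for $z\in Z$. Also, $R_0(k)=0$ for $k<0$. For $z\in Z$,
$$R_z(k)=e^{\lambda(z-1)}z^{-k}f_z(k,\lambda),$$
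where $f_z$ is a polynomial of total degree at most $m-1$. In particular,
$$|R_z(k)|\lesssim Ar^{-k}\qquad\text{for }k=O(\lambda).\tag{S6}$$

The plan is to add the oscillating sequences $R_z$ to $R_0$ so as to make it positive. Errors in the convolution arise only where one of them is switched on.

*Step 1: A saddle-point estimate.* For each $k\ge0$, choose $\kappa\in[k+1,k+2]$ such that $s=\kappa/\lambda$ is at distance $\gtrsim1/\lambda$ from every $|z|$. By the residue theorem,
$$u(k):=R_0(k)+\sum_{z\in Z,\ |z|<s}R_z(k)=\frac{e^{-\lambda}s^{-k}}{2\pi}\int_{-\pi}^{\pi}\frac{e^{\kappa e^{i\vartheta}-ik\vartheta}}{g(se^{i\vartheta})}\,d\vartheta.$$
With $g$ replaced by $1$, the right-hand side equals $P(k)$. Moreover, $e^{\kappa-\lambda}s^{-k}=P(k)\,k!\,e^\kappa\kappa^{-k}\lesssim\sqrt\kappa\,P(k)$. Hence
$$\Big|\frac{u(k)g(s)}{P(k)}-1\Big|\lesssim\sqrt\kappa\int_{-\pi}^\pi e^{-\kappa(1-\cos\vartheta)}\Big|\frac{g(s)}{g(se^{i\vartheta})}-1\Big|\,d\vartheta.$$

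Consider first the region where $\frac12\min_Z|z|\le s\le2\max_Z|z|$ and $|\vartheta|\ge\frac12\min_Z|\arg z|$. There $\kappa\asymp\lambda$ and the quotient is $O(\lambda^{\deg g})$, so the contribution is exponentially small.

Outside this region, $|se^{i\vartheta}-z|\gtrsim1+s$ for all $z\in Z$. The quotient is a product of factors $1+s(1-e^{i\vartheta})/(se^{i\vartheta}-z)$, so it differs from $1$ by $O(|\vartheta|s/(1+s))$. Since $\int e^{-\kappa(1-\cos\vartheta)}|\vartheta|\,d\vartheta\lesssim1/\kappa$, the contribution is of order at most $s/[(1+s)\sqrt\kappa]\le\lambda^{-1/2}$.

Finally, $g'/g$ is bounded on $[0,\infty)$, so $g(s)/g(k/\lambda)=1+O(1/\lambda)$. We conclude that, uniformly in $k\ge0$,
$$u(k)=\frac{P(k)}{g(k/\lambda)}\big(1+O(\lambda^{-1/2})\big).\tag{S7}$$

*Step 2: Choosing the switches.* We take
$$w=R_0+\sum_{z\in Z}\theta_zR_z,$$
where $\theta_z:\mathbb R\to[0,1]$ equals $0$ to the left of an interval $J_z\subset(0,\infty)$ and $1$ to its right. We choose $\theta_{\bar z}=\theta_z$, so that $w$ is real. For $n=x\lambda+O(\sqrt\lambda)$, Eq. (S3) gives
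$$\frac{P(n)r^n}{A}\asymp\lambda^{1/2-m}\,e^{\lambda\Delta(\alpha)}\,r^{-(\alpha-1)(n-x\lambda)}.\tag{S8}$$
Let $M\ge1$ be a constant to be fixed below.

If $\alpha=2$, let $J_z=x\lambda-[\sqrt\lambda,2\sqrt\lambda]$ for $r\ge1$, and $J_z=x\lambda+[\sqrt\lambda,2\sqrt\lambda]$ for $r<1$. Take $\theta_z$ smooth, with $l$-th derivative $O(\lambda^{-l/2})$ for $l\le m$. On $J_z$, the right-hand side of Eq. (S8) is at least $\lambda^{1/2-m}e^{\lambda\Delta(2)+|\ln r|\sqrt\lambda}$. This tends to infinity by Sec. S1.

If $\alpha<2$, then $\Delta(\alpha)=0$ and $r\ne1$. By Eq. (S8) there is an integer $n_0=x\lambda+O(\ln\lambda)$ with
$$M\le P(n_0)r^{n_0}/A\lesssim M.\tag{S9}$$
Take $J_z=\{n_0\}$ and $\theta_z(k)=\mathbf 1[k\ge n_0]$.

The zero $z$ contributes to $w(k)-u(k)$ only if $k$ lies in the convex hull of $J_z\cup[r\lambda-2,r\lambda]$, and its contribution has modulus at most $|R_z(k)|$. We have arranged that $P(k)r^k\ge MA$ on $J_z$. The same holds on $[r\lambda-2,r\lambda]$, by Eq. (S3) with $y=r$ and the inequality $r>\operatorname{Re}z$. By log-concavity, it holds on the whole hull.

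Equation (S6) now bounds the contribution by $O(P(k)/M)$, with a constant independent of $M$. Since $g(k/\lambda)$ is bounded on the hull, Eq. (6) follows from Eq. (S7) once $M$ is large enough. We fix such an $M$ and allow constants to depend on it from now on.

*Step 3: The error.* We have $g*w-P=\sum_z\delta_z$, where $\delta_z=g*(\theta_zR_z)$ vanishes except within distance $\deg g$ of $J_z$. It suffices to show that $\sum_n|\delta_z(n)|^2/P(n)\lesssim\Lambda_z$.

If $\alpha<2$, the sum has boundedly many terms. By Eqs. (S6) and (S9), it is $O(P(n_0))$. By Eqs. (S9), (S3) and (S1),
$$P(n_0)^{\alpha-1}=\frac{[P(n_0)r^{n_0}]^\alpha}{P(n_0)x^{n_0}}\asymp A^\alpha\lambda^{1/2}e^{-\lambda(x-1)}=\Lambda_z^{\alpha-1},$$
as required.

If $\alpha=2$, write $g(\zeta)=(1-\zeta/z)^m\,\hat g(\zeta)$. Convolution with $1-\zeta/z$ sends a sequence $z^{-k}y(k)$ to $z^{-k}[y(k)-y(k-1)]$. We therefore need to bound the $m$-th difference of $\theta_zf_z$, and for this it suffices to bound its $m$-th derivative in $k$. Since $\partial_k^mf_z=0$, Leibniz's rule gives
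$$|\partial_k^m(\theta_zf_z)|\lesssim\sum_{l=1}^m\lambda^{-l/2}\lambda^{l-1}\lesssim\lambda^{m/2-1}.$$
Convolution with $\hat g$ costs only a constant factor. Hence $|\delta_z(n)|\lesssim\lambda^{-m/2}Ar^{-n}$, on $O(\sqrt\lambda)$ points. By Eqs. (S3) and (S1),
$$\sum_n\frac{|\delta_z(n)|^2}{P(n)}\lesssim\sqrt\lambda\,\frac{\lambda^{-m}A^2}{\lambda^{-1/2}e^{\lambda(x-1)}}=\Lambda_z.\qquad∎$$

This construction explains the two regimes in Eq. (2). The cheapest place for the switch is near $|z|^2\lambda$ photons, but positivity may force it closer to $|z|\lambda$. In that case $\Delta(\alpha)=0$ says that $\zeta=z/x$ lies on the curve $|\zeta e^{1-\zeta}|=1$, which appears in Szegő's work on partial sums of the exponential series [19].

## S5. Proof of Lemma 7

The operator polynomial $\Gamma=G/g$ has Hermitian coefficients and degree $d'=d-\deg g$, and it vanishes nowhere in $\mathbb C$. Let $X$ range over a basis of Hermitian operators on $S$. The real polynomials $\operatorname{Tr}[\Gamma(\zeta)X]$ then have no common root. Bézout's identity gives a polynomial $B^-$, with Hermitian coefficients on $S$, such that
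$$\operatorname{Tr}[\Gamma(\zeta)B^-(\zeta)]=1.$$
The same argument applies to $\zeta^{-d'}\Gamma(\zeta)$ as a polynomial in $1/\zeta$. It gives a Laurent polynomial $B^+$ with $\operatorname{Tr}[\Gamma B^+]=1$ that contains only powers $\zeta^{-l}$ with $l\ge d'$.

Put $p(\zeta)=\operatorname{Tr}[\rho'\Gamma(\zeta)]$. The polynomial $gp=\operatorname{Tr}[\rho'G]$ has nonnegative coefficients, and its coefficients of degrees $0$ and $d$ are positive. Hence $p(y)\asymp(1+y)^{d'}$ for $y\ge0$. Define
$$v(k)=\frac{P(k)}{g(k/\lambda)\,p(k/\lambda)}\quad(k\ge0),\qquad v(k)=0\quad(k<0).$$
The function $1/(gp)$ is bounded and continuous on $[0,\infty)$ and equals $1$ at $1$. The law of large numbers therefore gives $\sum_kv(k)\to1$.

For $n\ge0$ and $y=n/\lambda$, we have $P(n-j)=P(n)\prod_{i=0}^{j-1}(y-i/\lambda)$. The logarithmic derivative of $gp$ is bounded on $[0,\infty)$. Thus, uniformly in $n\ge0$ and $0\le j\le d'$,
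$$v(n-j)=v(n)\big[y^j+O\big((1+y)^j/\lambda\big)\big].$$
Summing against the coefficients of $p$ gives $(p*v)(n)=[P(n)/g(y)](1+O(1/\lambda))$. By Eq. (6), the residual $\xi=w-p*v$ satisfies
$$|\xi(n)|\lesssim(\eta+1/\lambda)\,(1+n/\lambda)^{d'}v(n)\qquad(n\ge0),\tag{S10}$$
and it vanishes for $n<0$.

Let $\xi^-$ and $\xi^+$ be the restrictions of $\xi$ to $n\le\lambda$ and $n>\lambda$. Define
$$\tau=v\rho'+B^-*\xi^-+B^+*\xi^+.$$
Then $\operatorname{Tr}[\Gamma*\tau]=p*v+\xi=w$, and so $q_\tau=g*w$.

It remains to bound the two corrections at an index $k$.

- The first involves boundedly many terms $\xi^-(k-l)$ with $l\ge0$. A nonzero term has $0\le k-l\le\lambda$, and then $v(k-l)\lesssim v(k)$.
- The second involves boundedly many terms $\xi^+(k+l)$ with $l\ge d'$. For large $\lambda$, a nonzero term has $y:=k/\lambda\ge1/2$. Then $v(k+l)\lesssim y^{-l}v(k)$, and $(1+y)^{d'}y^{-l}$ is bounded.

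In both cases, Eq. (S10) bounds the term by $O((\eta+1/\lambda)v(k))$. ∎

## S6. Proof of Lemma 8

We use the extra photon to drive a small rotation. Generating small rotations from an asymmetric state is an idea of Marvian and Mann [20], and the energy ladder below is that of Åberg [21].

Put $\sigma_0=Q\sigma Q$ and $X=(1-Q)\sigma Q$. Positivity of $\sigma$ gives $\|X\|\le\sqrt\epsilon$ and $\sigma=\sigma_0+X+X^\dagger+O(\epsilon)$. Taking the inverse on $S$, define the anti-Hermitian operator
$$K=\sigma_0^{-1}X^\dagger-X\sigma_0^{-1}.$$
It satisfies $\|K\|=O(\sqrt\epsilon)$ and $[K,\sigma_0]=-X-X^\dagger$. Therefore $\sigma+[K,\sigma]=\sigma_0+O(\epsilon)$.

Split $\chi_{\lambda+1}$ into $\chi_\lambda\otimes\chi_1$, and prepare $\sigma$ from the first factor. Embed the second factor in a ladder with levels $n\in\mathbb Z$ and shift $T|n\rangle=|n+1\rangle$. The numbers $c_l=\langle\chi_1|T^l|\chi_1\rangle$ satisfy $c_l=c_{-l}>0$. Hence
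$$\hat K=\sum_{i,j}c_{j-i}^{-1}\,\Pi_iK\Pi_j\otimes T^{j-i}$$
is anti-Hermitian, conserves the total energy, and has norm $O(\sqrt\epsilon)$. Moreover, $\langle\chi_1|\hat K|\chi_1\rangle=K$.

Applying $e^{\hat K}$ and discarding the ladder is covariant. It produces
$$\sigma'=\sigma+[K,\sigma]+O(\epsilon)=\sigma_0+O(\epsilon).\qquad∎$$

## S7. Proof of Corollary 3 and Eq. (5)

(1) At a Fisher zero, the invertible operator $z^H$ maps $S$ into $S^\perp$. This requires $\dim S\le\dim S^\perp$, so the first claim follows from Theorem 2.

For the second claim, we may assume that $H$ is nonzero and has lowest eigenvalue $0$, since a multiple of the identity gives no zeros. A Fisher zero is a common root of $\langle u|z^H|u\rangle$ and $\langle v|z^H|v\rangle$ for all $u,v\in S$. Their resultant is a polynomial in the real coordinates of $u$ and $v$. It is nonzero when $u$ and $v$ are superpositions of the lowest and highest levels with different weight ratios. It is therefore nonzero almost everywhere, and the span of two or more generic vectors has no Fisher zero.

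(2) A covariant channel $\mathcal E$ satisfies $\epsilon_\lambda(\mathcal E(\rho))\le\epsilon_\lambda(\rho)$. Theorems 1 and 2 then give $E(\mathcal E(\rho))\ge E(\rho)$. For a product state, $G$ is the tensor product of the two operator polynomials. The zero set is thus the union of the two zero sets, and multiplicities add.

(3) Put $\varphi=\pi/d$. A Fisher zero is a root of $\operatorname{Tr}[\rho\,G(z)]$, which has degree $d$ and nonnegative coefficients. If $0<|\arg z|<\varphi$, this polynomial has nonzero imaginary part at $z$. Hence every Fisher zero has $\operatorname{Re}z\le r\cos\varphi$. Minimizing over $r$ gives, for $1<\alpha\le2$,
$$\frac{r^\alpha-1-\alpha(r\cos\varphi-1)}{\alpha-1}\ge1-(\cos\varphi)^{\alpha/(\alpha-1)}\ge\sin^2\varphi.$$
The stated pure state has the zero $z=e^{i\varphi}\cos\varphi$, for which $E(z)\le|z-1|^2=\sin^2\varphi$. ∎

For Eq. (5), the only zero is $z=-r$, and it is simple. With $t=r^{\alpha-1}$, we have $\Delta(\alpha)=r(1+t-t\ln t)$. If $r\le t_*$, then $\alpha_z=2$ and $E=(1+r)^2=1/p^2$. If $r>t_*$, then $r^{\alpha_z-1}=t_*$, and Eq. (S2) gives $E=I(t_*r)=1+r+t_*r\ln r$. In both cases Eq. (2) gives the stated value of $\gamma$.
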